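# The Memory Cost of Variance Reduction for Finding Zeroes of Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced algorithms for finite sum monotone inclusions either store past operator values, as SAGA does, or evaluate a sampled operator at two points, as SVRG does. We determine how much of either resource is needed. Consider $n$ Lipschitz operators on $\mathbb R^d$ with a strongly monotone average and condition number $\kappa$, sampled independently and uniformly. Suppose an algorithm may keep $Sd$ bits and make a second evaluation in $Q$ out of every $n$ steps, where $S,Q\le n$ and $S$ is at least logarithmic. We show that the optimal dimension-free complexity is
$$\tilde\Theta\left(n+\frac{n\kappa}{\sqrt{S+Q}}\right).$$
The lower bound holds for all randomized algorithms, with exact evaluations and unlimited computation. In particular, without second evaluations, no sketch or quantization of the SAGA table saves more than logarithmic factors while keeping the accelerated rate.

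**Keywords:** monotone inclusion, finite sums, variance-reduced algorithms, memory lower bounds, oracle complexity

## 1. Introduction

Saddle-point problems, variational inequalities and games that are built from data often take the form
$$0\in A(x)+B(x),\qquad B=\frac1n\sum_{i=1}^nB_i, \tag{1}$$
where $A$ is maximal monotone, each $B_i$ is $L$-Lipschitz, and $B$ is $\mu$-strongly monotone. Let $\kappa=L/\mu$. Deterministic splitting methods such as that of Tseng (2000) solve (1) with $O(n\kappa\log(1/\epsilon))$ evaluations of the $B_i$.

Variance reduction does better. Palaniappan and Bach (2016) extended SVRG (Johnson and Zhang, 2013) and SAGA (Defazio et al., 2014) to this setting. Zhang, Haskell and Ye (2022) analyzed these and several other algorithms in one framework, obtaining the complexity $\tilde O(n+\kappa^2)$, and $\tilde O(n+\sqrt n\,\kappa)$ after Catalyst acceleration. Direct methods with the latter rate are given by Carmon et al. (2019) and Alacaoglu and Malitsky (2022). Han et al. (2024) and Zhou (2026) show that the factor $\sqrt n$ is optimal for linear-span algorithms under mean-square Lipschitz continuity.

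All of these algorithms use differences $B_i(x)-B_i(\tilde x)$. SAGA obtains them from a table of $n$ vectors, and SVRG from a second evaluation of the sampled operator. Intermediate designs include HSAG (Reddi et al., 2015), $k$-SVRG (Raj and Stich, 2018) and the hybrid of Zhang et al. (2022), whose experiments indicate that storage buys speed. This raises the question of whether the cost is inherent. An algorithm might store sums of proxies, a few coordinates of each, or a nonlinear code of the whole table.

The published lower bounds that we know of do not answer this question. Woodworth and Srebro (2016) allow unlimited memory. Arjevani (2017) and Arjevani et al. (2020) study what happens when the sampled index is hidden. The memory lower bounds of Sharan et al. (2019) and Marsden et al. (2022) concern the dependence of memory on $d$, and do not involve finite sums.

We determine the whole trade-off up to logarithmic factors. With $Sd$ bits and $Q$ second evaluations per $n$ steps, the best possible gain over deterministic splitting is a factor $\sqrt{S+Q}$, until the cost reaches $n$.

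The main difficulty is to treat arbitrary uses of memory. Like Woodworth and Srebro (2016), we use a chain of random directions, each revealed only by queries correlated with the previous one. We bury each direction under noise in the individual operators. Similar weak signals appear in distributed estimation (Braverman et al., 2016) and in nonconvex finite sums (Peng et al., 2026). However, a tiny correlation suffices to open a link of our chain. An algorithm could therefore try to run along it while storing only a small fraction of the coordinates of many proxies. We prevent this with a multi-scale Gaussian noise field, which responds to the uncorrelated part of a query. Within a window of about $n/4$ steps, the attainable correlation then halves from each link to the next.

Section 2 describes the problem and the class of algorithms. Sections 3 and 4 give the upper and lower bounds. Section 5 discusses particular regimes, and Section 6 concludes. The proofs are collected in the Appendix.

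## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and assume $n\ge5$. The norm is Euclidean, and $P_E$ is the orthogonal projection onto a subspace $E$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(n\kappa/\epsilon)$, and never hide a dependence on $d$.

**Assumption 1.**
(i) $A$ is maximal monotone on $\mathbb R^d$.
(ii) Each $B_i$ is $L$-Lipschitz, and $\langle B(x)-B(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$.
(iii) The solution $x^*$ of (1) satisfies $\|x^*\|\le1$, and $\|B(0)\|\le L$.

Parts (i) and (ii) are the assumptions of Zhang et al. (2022). Part (iii) fixes a scale, which is necessary when memory is finite. Its second half follows from the first when $A=0$. An *$\epsilon$-solution* is a point $x$ with $\|x-x^*\|^2\le\epsilon$.

**Definition 1.** An *$(M,Q)$-algorithm* has a read-only random seed and a state of at most $M$ bits, initially zero. The seed marks some steps as *paired*, at most $Q$ among any $n$ consecutive steps. Step $t$ proceeds as follows.

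1. An index $I_t$ is drawn uniformly from $[n]$, independently of everything else.
2. The algorithm chooses one query point, or two if the step is paired, as a function of its state, its seed and $I_1,\dots,I_t$.
3. It receives the exact values of $B_{I_t}$ at these points. Its new state is a function of these values and the data in item 2.

The output is a function of the final state, the seed and the indices. All these functions are arbitrary measurable maps, and they may depend on $A$.

The seed and the index history are not charged as memory. We say that an algorithm *solves* (1) to accuracy $\epsilon$ if, on every instance satisfying Assumption 1, it returns an $\epsilon$-solution with probability at least $2/3$.

**Example 1 (SAGA and SVRG).** In finite precision, SAGA has $Q=0$ and stores $O(nd)$ words. SVRG has $Q=n$ and stores $O(d)$ words. A full evaluation of $B$ takes $O(n\log n)$ steps on average, by waiting until every index has been drawn.

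## 3. Variance-reduced splitting with a partial table

The upper bound uses a variant of the variance-reduced forward-backward-forward iteration of Alacaoglu and Malitsky (2022). We store proxies for a random set of $m$ operators, and skip samples so that the indices actually used remain independent and uniform.

**Algorithm 1.** Fix $m\in[n]$. Set $p=1/(2m)$, $\gamma=1/(2L\sqrt m)$ and $x=\tilde x=0$. Repeat the following epoch.

1. Choose a uniformly random set $D\subseteq[n]$ of size $m$. Query $\tilde x$ until every index has been drawn. Keep $B(\tilde x)$ and the proxies $B_i(\tilde x)$ for $i\in D$.
2. Perform up to $m$ iterations:
   - (a) Let $k$ be the number of distinct indices used by earlier iterations of this epoch. With probability $k/n$, wait until one of them is drawn. Otherwise wait until an unused member of $D$ is drawn. Call the resulting index $i$.
   - (b) Set $z=(\mathrm{Id}+\gamma A)^{-1}\big((1-p)x+p\tilde x-\gamma B(\tilde x)\big)$. Let $x^+$ be the projection of $z-\gamma(B_i(z)-B_i(\tilde x))$ onto the unit ball.
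   - (c) With probability $p$, set $\tilde x\leftarrow x$ and end the epoch. In either case, then set $x\leftarrow x^+$.

Define the Lyapunov function $\Psi=\|x-x^*\|^2+\|\tilde x-x^*\|^2$ and the constant $\alpha=1/\max\{8m,4\kappa\sqrt m\}$.

**Lemma 2.** *Suppose Assumption 1 holds. The indices used in the iterations of Algorithm 1 are independent and uniform, and each iteration satisfies $\mathbb E[\Psi^+\mid x,\tilde x]\le(1-\alpha)\Psi$.*

The values $B_i(\tilde x)$ can be arbitrarily large, but only their sum and the differences in (b) are needed. We can therefore store them modulo a lattice, as Davies et al. (2021) do for distributed mean estimation.

**Theorem 3.** *Let $m\in[n]$, $\epsilon\le1/2$ and $\ell=\log(n\kappa/\epsilon)$. In every dimension, both an $(O(md\ell),0)$-algorithm and an $(O(d\ell),m)$-algorithm solve (1) to accuracy $\epsilon$ in*
$$O\left(\Big(n+\frac{n\kappa}{\sqrt m}\Big)\log n\,\log\frac1\epsilon\right)\ \text{steps}.$$

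## 4. A lower bound for all algorithms

Fix $n$, $\kappa$, $S\ge1$ and $Q\ge0$. Limits are taken as $d\to\infty$ with these parameters fixed. Let $\Lambda=\lceil C_0\log(n\kappa)\rceil$, where $C_0$ is a sufficiently large absolute constant, so that absolute constants can be absorbed into powers of $\Lambda$. Set
$$\beta=\Lambda^9\sqrt{S+Q},\qquad N=\Big\lfloor\frac{\kappa}{2\Lambda^9\beta}\Big\rfloor,\qquad w=\Big\lfloor\frac{n-1}4\Big\rfloor,$$
$$\delta=\frac1{200N},\qquad r_0=2\sqrt N,\qquad \rho_*=\frac{\delta}{2r_0}.$$
The lemmas below assume $N\ge2\Lambda$.

Let $F(0)=0$ and $F'(a)=\min\{1,(a-\delta)_+/\delta\}$. Thus $F$ vanishes on $(-\infty,\delta]$, and $a-2\delta\le F(a)\le a_+$. Write $\bar x$ for the projection of $x$ onto the ball of radius $r_0$.

The instance has three independent random ingredients.

- **Directions.** The columns $u_1,\dots,u_N$ of a matrix $U$ are independent $\mathcal N(0,\mathrm{Id}/d)$ vectors.
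- **Noise.** The maps $G_1,\dots,G_n$ are independent Gaussian linear maps from a Hilbert space $\mathcal H$ to $\mathbb R^d$. They have independent coordinates, and $G_ih\sim\mathcal N(0,\|h\|^2\mathrm{Id}/d)$. We put $H_i=G_i-\frac1n\sum_lG_l$.
- **Offsets.** The tuple $(b_1,\dots,b_n)$ has density proportional to $\exp(-\sum_i\|b_i\|)$ on the subspace $\sum_ib_i=0$.

Appendix B.1 defines a feature map $\phi:\mathbb R^d\to\mathcal H$, which depends on $U$ only through $U^\top x$. We take $A=0$ and
$$B_i(x)=\mu(N+2)x-\mu N\Big[u_1+\sum_{j<N}F(\langle u_j,\bar x\rangle)\,u_{j+1}+\beta\big(H_i\phi(\bar x)+b_i\big)\Big].\tag{2}$$
The noise and the offsets cancel in the average.

**Lemma 4.** *With probability tending to one, $\|U\|^2\le1+1/N$, each $B_i$ is $L$-Lipschitz, $B$ is $\mu$-strongly monotone, $\|x^*\|\le\sqrt N$, and $\langle u_j,x^*\rangle\ge1/8$ for all $j$.*

The feature map is designed for the next property. If the queries have correlation at most $\rho$ with $u_j$, then a change of order $\rho$ in the noise imitates link $j$ exactly on those queries.

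**Lemma 5.** *Let $X_0\ni0$ and $X_1$ be subsets of the ball of radius $r_0$, with $|X_0|\le2n\kappa+1$ and $|X_1|\le\Lambda$. Let $\rho\in[\rho_*,2]$. Suppose that $\langle u_j,x\rangle\le\delta/2$ on $X_0$, and that $|\langle u_j,v\rangle|\le\rho\|v\|$ for every linear combination $v$ of at most $\Lambda$ points of $X_0\cup X_1$. Then some $h\in\mathcal H$ with $\|h\|\le\Lambda^3\rho$ satisfies*
$$\langle h,\phi(x)\rangle=F(\langle u_j,x\rangle)\qquad\text{for all }x\in X_0\cup X_1.$$

The following lemma is where memory enters. It says that an algorithm can amplify such a signal only by a factor of about $\sqrt{S+Q}$, although it sees order $n$ samples. Fix $j<N$ and the values of all $u_l$ with $l\ne j+1$. Write $u=u_{j+1}$ and $f(x)=F(\langle u_j,\bar x\rangle)/\beta$.

**Lemma 6.** *Fix $S'\ge1$ and $\nu>0$. For each $d$ in an infinite set, consider a deterministic $(S'd,Q)$-algorithm. It makes at most $n\kappa$ early steps with prescribed indices, then $w$ steps with indices $\mathbf i\in[n]^w$, and it outputs a subspace $E$ of dimension at most $\Lambda$.*

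*Let $\mathcal E$ be an event determined by $(u,G,b)$ whose probability is bounded away from zero. Suppose that on $\mathcal E$ we have $\|U\|\le2$, and that for every $\mathbf i$ and every $i\in[n]$ there is $h_i\in\mathcal H$ with $\|h_i\|\le\nu$ such that*

- *$\langle h_i,\phi(\bar x)\rangle=f(x)=0$ at the origin and at all early queries;*
- *$\langle h_i,\phi(\bar x)\rangle=f(x)$ at all later queries to $B_i$.*

*Then, for large $d$ and all but a fraction $e^{-\Lambda^2}$ of the sequences $\mathbf i$,*
$$\mathbb E\big[\|P_Eu\|\ \big|\ \mathcal E\big]\le\Lambda^5\nu\sqrt{S'+Q}.$$

Now take any $(Sd,Q)$-algorithm with at most $n\kappa$ steps, one for each $d$. Let $c_j(t)$ be the largest value of $\|P_Eu_j\|$ over subspaces $E$ spanned by at most $\Lambda$ queries from the first $t$ steps. Call a window of $w$ consecutive steps *regular* if no index occurs in it more than $\Lambda/2$ times. Lemmas 5 and 6 combine to give the decay along the chain.

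**Lemma 7.** *Fix a window $(t_0,t_0+w]$, an index $j<N$ and $\rho\in[\rho_*,2]$. For large $d$, the probability that the window is regular and*
$$\|U\|\le2,\qquad c_j(t_0)\le\rho_*,\qquad c_j(t_0+w)\le\rho,\qquad c_{j+1}(t_0+w)>\rho/2$$
*is at most $e^{-\Lambda^2/2}$.*

Each window therefore opens at most $\Lambda$ new links. This gives our main result.

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. For all $n\ge5$, $\kappa\ge1$, $S\ge1$ and $Q\ge0$, and all sufficiently large $d$, every $(Sd,Q)$-algorithm that solves (1) to accuracy $10^{-4}$ needs at least*
$$c\left(n+\frac{n\kappa}{\sqrt{S+Q}\ \log^{19}(n\kappa)}\right)\ \text{steps}.$$
*This holds already for $A=0$.*

## 5. Examples

Let $T^*$ be the least number of steps within which, in every dimension $d$, some $(Sd,Q)$-algorithm solves (1) to accuracy $\epsilon$. Theorem 8 and the better of the two algorithms in Theorem 3 give the following.

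**Corollary 9.** *There is an absolute constant $C$ such that, for $\epsilon\le10^{-4}$, $C\log(n\kappa/\epsilon)\le S\le n$ and $0\le Q\le n$,*
$$T^*=\tilde\Theta\left(n+\frac{n\kappa}{\sqrt{S+Q}}\right).$$

**Well-conditioned problems.** When $\kappa^2\le n$, SAGA and SVRG need $\tilde O(n)$ steps. This is possible if and only if $S+Q=\tilde\Omega(\kappa^2)$. The table can thus be reduced to about $\kappa^2$ vectors, and no further.

**Ill-conditioned problems.** When $\kappa^2\ge n$, the Catalyst rate $\tilde O(\sqrt n\,\kappa)$ requires $S+Q=\tilde\Omega(n)$. If $Q=0$, every algorithm with $M\le nd$ bits and $T$ steps satisfies $MT^2=\tilde\Omega(d\,n^2\kappa^2)$ in high dimension, provided $M\geq d$. Table 1 summarizes this case.

| Bits per coordinate | Paired steps per $n$ | Optimal complexity | Attained by |
|---|---|---|---|
| $\tilde O(1)$ | $0$ | $\tilde\Theta(n\kappa)$ | deterministic splitting |
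| $S$ | $0$ | $\tilde\Theta(n\kappa/\sqrt S)$ | Algorithm 1 |
| $\tilde\Theta(n)$ | $0$ | $\tilde\Theta(\sqrt n\,\kappa)$ | a full table, as in SAGA |
| $\tilde O(1)$ | $n$ | $\tilde\Theta(\sqrt n\,\kappa)$ | recomputation, as in SVRG |

*Table 1: Memory and complexity when $\kappa^2\ge n$.*

## 6. Conclusion and future work

Under independent sampling, one stored vector and one second evaluation per pass have the same worst-case value for Problem (1), up to logarithmic factors. No other use of memory improves on storing a random subset of the proxies by more than such factors.

Three questions remain. First, our proof gives no polynomial bound on the dimension, and we have not optimized the logarithms. Second, the hard operators are individually neither monotone nor gradients. Assumption 1 permits this, but the theorem does not cover sums of convex functions. Third, the proof uses large offsets and unpredictable indices. The trade-off may change under a bound on the values $B_i(x^*)$, or when the order is known in advance.

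## Appendix A. Proofs for Section 3 (upper bound)

### A.1 Proof of Lemma 2 (one-step expected error)

Given the indices used so far, the unused part of $D$ is a uniformly random subset of the $n-k$ unused indices. Each used index is therefore selected with probability $\frac kn\cdot\frac1k$, and each unused index with probability $\frac{n-k}n\cdot\frac1{n-k}$. Both equal $1/n$.

Let $v=(1-p)x+p\tilde x$. Then $(v-z)/\gamma-B(\tilde x)+B(z)\in(A+B)(z)$. Strong monotonicity gives
$$-\gamma\langle B(z)-B(\tilde x),z-x^*\rangle\le\langle v-z,z-x^*\rangle-\gamma\mu\|z-x^*\|^2.$$
The projection does not increase the distance to $x^*$, and $\gamma^2L^2=p/2$. Hence
$$\begin{aligned}\mathbb E\|x^+-x^*\|^2&\le\|z-x^*\|^2+2\langle v-z,z-x^*\rangle-2\gamma\mu\|z-x^*\|^2+\tfrac p2\|z-\tilde x\|^2\\&=(1-p)\|x-x^*\|^2+p\|\tilde x-x^*\|^2\\&\qquad-(1-p)\|x-z\|^2-\tfrac p2\|\tilde x-z\|^2-2\gamma\mu\|z-x^*\|^2.\end{aligned}$$
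Since $2\alpha\le\min\{1-p,p/2,\gamma\mu\}$, the last three terms sum to at most $-\alpha\Psi$. Adding $\mathbb E\|\tilde x^+-x^*\|^2=p\|x-x^*\|^2+(1-p)\|\tilde x-x^*\|^2$ completes the proof. ∎

### A.2 Proof of Theorem 3 (complexity and memory)

**Memory.** In every dimension there is a lattice whose covering radius is at most three times its packing radius (Rogers, 1950). Scale it to a lattice $\mathcal L$ with covering radius $\eta=\alpha\epsilon/252$ and minimum distance at least $2\eta/3$. Round the iterates and all values $B_i(\cdot)/L$ to $\mathcal L$. Store only classes modulo $q\mathcal L$, where $q=\lceil13n/\eta\rceil$. A class takes $O(d\ell)$ bits, and it contains at most one vector of norm at most $4n$.

The rounded iterates have norm at most $2$. The sum of the rounded values $B_i(\tilde x)/L$ has norm at most $4n$. Nonexpansiveness of the resolvent gives $\|z-\tilde x\|\le9$, so the rounded difference in (b), divided by $L$, has norm at most $11\le4n$. All these vectors can therefore be recovered from their classes.

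We store $m+3$ classes: the proxies, their full sum, $x$ and $\tilde x$. The control flow depends only on the seed and the indices.

**Accuracy.** Rounding moves $x^+$ by at most $3\eta$, so it increases $\Psi^+$ by at most $21\eta$. After $K=\lceil\alpha^{-1}\log(24/\epsilon)\rceil$ iterations, Lemma 2 gives
$$\mathbb E\Psi\le2(1-\alpha)^K+21\eta/\alpha\le\epsilon/6.$$

**Steps.** An iteration waits at most $1+n/(m-k)$ steps on average, and $k$ is at most the number of earlier iterations in the epoch. An epoch, including its first phase, thus takes $O(n\log n)$ steps on average. The expected number of epochs is at most $1+K/m+pK$. Stop at six times the resulting bound on the expected number of steps. Two applications of Markov's inequality give failure probability at most $1/3$.

For the second algorithm, pair every $\lceil n/m\rceil$th step and store no proxies. Each iteration waits for a paired step and evaluates the drawn operator at $z$ and $\tilde x$. Then $m$ iterations take at most $2n$ steps, and the analysis is unchanged. ∎

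## Appendix B. Proofs for Section 4 (lower bound)

### B.1 The feature map

The construction uses random partitions in the spirit of Lee and Naor (2005). Put $k=\Lambda^2$ and $\eta=\rho_*\delta$. Let $\pi=(\Pi,\xi,\xi')$ have independent parts: $\Pi$ is a $k\times d$ matrix of independent $\mathcal N(0,1/k)$ entries, $\xi$ is uniform on $[0,r_0]^k$, and $\xi'$ is uniform on $[0,\eta]$. Write $z(x)=\Pi x+\xi$.

Consider the nested dyadic cubes of $\mathbb R^k$ with sides $r_0,r_0/2,\dots$, stopping at the first side that is at most $\eta\Lambda^{-7}$. There are at most $\Lambda$ side lengths. For a cube $K$ with side $r_K$ and center $z_K$, let $\chi_K$ be a product of $k$ rescaled smooth one-dimensional cutoffs. It vanishes outside $K$, and equals one at points of $K$ whose distance from the boundary is at least $r_K\Lambda^{-5}$.

Let $\vartheta:\mathbb R\to\mathbb R$ be the following continuous staircase. It equals the midpoint of each interval of the grid $\xi'+\eta\mathbb Z$, except within $\eta\Lambda^{-5}$ of a grid point, where it is linear. Define $\tilde F(a)=\int_0^aF'(\vartheta(t))\,dt$. Then $\tilde F$ is $1$-Lipschitz, vanishes on $(-\infty,\delta-\eta]$, and is affine on each flat part of $\vartheta$. Moreover $|F'-\tilde F'|\le\eta/\delta=\rho_*$.

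Let $\phi_\pi(x)\in\ell^2$ list the following entries, for all cubes $K$ and all $j\le N$:
$$\chi_K(z(x))\,\big(r_K,\ z(x)-z_K\big),\qquad F(\langle u_j,x\rangle),\qquad \rho_*^{-1}(F-\tilde F)(\langle u_j,x\rangle).$$
Finally, let $\mathcal H=L^2(\pi;\ell^2)$ and $\phi(x)=(\phi_\pi(x))_\pi$. The variable $\pi$ is integrated out, so an algorithm cannot adapt to it. We use versions of the fields $G_i\phi$ that are continuous in $(x,U^\top x)$.

### B.2 Proof of Lemma 4 (validity of the instance)

Since $U^\top U\to\mathrm{Id}$ in probability, we may assume $\|U\|^2\le1+1/N$. The sum over $j$ in (2) is then $(1+1/N)$-Lipschitz, so $B$ is $\mu$-strongly monotone.

At each scale, at most one cutoff is nonzero at any point. Its gradient has norm $O(\Lambda^6/r_K)$, and the vector it multiplies has norm $O(\Lambda r_K)$. Also $\mathbb E\|\Pi v\|^2=\|v\|^2$ and $\mathbb E\|\Pi v\|^4\le3\|v\|^4$. Summing over scales, $\|D\phi\|\le\Lambda^8$ and $D\phi$ is $e^{O(\Lambda)}$-Lipschitz.

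The Lipschitz constant of $G_i\phi$ on the ball is at most the supremum of the Gaussian process
$$(x,x',v,v')\mapsto\Big\langle v',\ G_i\int_0^1D\phi(x+t(x'-x))\,v\,dt\Big\rangle,$$
where $x,x'$ lie in the ball and $v,v'$ are unit vectors. Its standard deviation is at most $\Lambda^8/\sqrt d$. Its canonical metric has covering numbers at most $(e^{O(\Lambda)}/s)^{4d}$ at radius $s/\sqrt d$, for $s\le\Lambda^8$. Dudley's entropy integral and Gaussian concentration (see Vershynin, 2018) bound the supremum by $O(\Lambda^{8.5})$ with probability tending to one.

Every $H_i\phi$ is therefore $\Lambda^9$-Lipschitz on the ball. The Lipschitz constant of $B_i$ is at most $\mu(2N+3+N\beta\Lambda^9)\le L$.

Put $q=N/(N+2)$, $a_1=q$ and $a_{j+1}=qF(a_j)$. Then
$$1>q\ge a_j\ge q^N-2N\delta\ge e^{-2}-0.01>1/8.$$
The point $x^\circ=\sum_ja_ju_j$ satisfies $\|B(x^\circ)\|\to0$ in probability. Strong monotonicity gives $\|x^*-x^\circ\|\to0$, which proves the remaining claims. ∎

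### B.3 Proof of Lemma 5 (interpolation)

Let $X=X_0\cup X_1$. Call $\pi$ *good* if the following hold.

1. $\|\Pi v\|\ge\|v\|/2$ whenever $v\in\operatorname{span}X_1$ or $v$ is a difference of two points of $X$.
2. For $x\in X_1$, we have $\chi_K(z(x))=1$ for every cube $K$ containing $z(x)$.
3. For $x\in X_1$, the number $\langle u_j,x\rangle$ is farther than $\eta\Lambda^{-5}$ from the grid $\xi'+\eta\mathbb Z$.

On a fixed subspace of dimension at most $\Lambda$, the first inequality fails with probability $e^{-\Omega(k)}$, by the standard bound on the least singular value of a Gaussian matrix. There are at most $|X|^2$ subspaces to consider. Conditions 2 and 3 involve at most $2\Lambda^4$ events, each failing with probability at most $2\Lambda^{-5}$. Hence $\pi$ is good with probability at least $1/2$.

Fix a good $\pi$, and put $\tilde f(x)=\tilde F(\langle u_j,x\rangle)$. This function is $\rho$-Lipschitz on $X$ and vanishes on $X_0$.

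At most $\Lambda^2$ cubes meet $z(X_1)$. For each such cube $K$, choose $x_K\in X$ with $z(x_K)\in K$, taking $x_K\in X_0$ whenever possible. Let $K'$ be the parent of $K$, with $x_{K'}=0$ for cubes of the largest side. Set $\Delta_K=\tilde f(x_K)-\tilde f(x_{K'})$. By condition 1,
$$|\Delta_K|\le4\Lambda\rho\,r_K.$$
Also $\Delta_K=0$ if $K$ meets $z(X_0)$. The function $\sum_K\Delta_K\chi_K(z(x))$ therefore vanishes on $X_0$. At $x\in X_1$ it telescopes to $\tilde f(x_K)$, where $K$ is the smallest cube containing $z(x)$.

It remains to correct the value within these smallest cubes. There we have $|\langle u_j,x-x_K\rangle|\le4\Lambda r_K\le\eta\Lambda^{-5}$.

- If $x_K\in X_0$, then $\tilde f(x)=0=\tilde f(x_K)$, and no correction is needed.
- Otherwise $K$ does not meet $z(X_0)$. By condition 3, the numbers $\langle u_j,x\rangle$ and $\langle u_j,x_K\rangle$ lie in one affine piece of $\tilde F$. By condition 1, there is $v_K\in\mathbb R^k$ with $\|v_K\|\le2\rho$ such that $\tilde f(x)-\tilde f(x_K)=\langle v_K,z(x)-z(x_K)\rangle$ for all such $x$. We add $\chi_K(z(x))\langle v_K,z(x)-z(x_K)\rangle$.

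We have now represented $\tilde f$ on $X$. Adding $\rho_*$ times the entry $\rho_*^{-1}(F-\tilde F)(\langle u_j,x\rangle)$ represents $F(\langle u_j,x\rangle)$.

Each cube contributes coefficients of norm $O(\Lambda\rho)$. The least-norm coefficient vector $h_\pi$ thus has norm $O(\Lambda^2\rho)$. Take $h=h_\pi\mathbb I(\pi\text{ is good})/\mathbb P(\pi\text{ is good})$. ∎

### B.4 Proof of Lemma 6 (limited amplification)

Every sequence in $[n]^w$ omits some index. We fix $o\in[n]$, treat sequences in $\Omega=[n]\setminus\{o\}$, and take a union bound over $o$ at the end. Put $n'=n-1$, so that $2w\le n'/2$. Extend the algorithm by $w$ unpaired steps that query the origin and leave the state and output unchanged.

Let $h_*\in\mathcal H$ be the fixed vector of norm $1/\beta$ with $f(x)=\langle h_*,\phi(\bar x)\rangle$. Define a Gaussian map on $\mathbb R\oplus\mathcal H^n$ by $\mathbf G(a,v_1,\dots,v_n)=au+\sum_iG_iv_i$. By (2), the value $B_i(x)$ is a function of $x$, the number $\langle u,x\rangle$, and the *response*
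$$y=b_i+H_i\phi(\bar x)+f(x)u=b_i+\mathbf G\mathbf q,\qquad \mathbf q=\big(f(x),\ (e_i-\mathbf 1/n)\otimes\phi(\bar x)\big).$$
For $i\in\Omega$, set
$$\mathbf g_i=\big(0,(e_i-e_o)\otimes h_*\big),\qquad g_i=\mathbf G\mathbf g_i.$$

Let $\mathbb L$ be the Hilbert space of random vectors under $\mathbb P(\cdot\mid\mathcal E)$. Since $\mathbb P(\mathcal E)$ is bounded below, convergence in probability and bounds on moments carry over to this conditional law.

We use the standard rule for adaptive Gaussian observations. Suppose $\mathbf G$ is observed on a fixed subspace and then at finitely many adaptively chosen vectors. Gram–Schmidt turns the latter observations into independent $\mathcal N(0,\mathrm{Id}/d)$ innovations, and $\mathbf G$ keeps its law on the orthogonal complement of everything observed.

**Step 1: replacing the signal by noise vectors.** Fix a sequence in $\Omega$ of length between $w$ and $2w$. Fix weights $\omega_i$, independent of $d$, that equal one on the indices in the sequence. Let $\hat u=P_Eu/\|P_Eu\|$, with $0/0=0$. We claim that
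$$\mathbb E\big[\|P_Eu\|\mid\mathcal E\big]=\langle\hat u,u\rangle_{\mathbb L}=\sum_{i\in\Omega}\omega_i\langle\hat u,g_i\rangle_{\mathbb L}+o(1).\tag{3}$$

Let $\mathbf k=(1,0)-\sum_i\omega_i\mathbf g_i$. On $\mathcal E$, it is orthogonal to the vector $\mathbf q$ of every query. For an early query this holds because $f(x)=0$. For a later query to $B_i$, the inner product is $(1-\omega_i)f(x)=0$.

Consider an auxiliary run in which each $\mathbf q$ is replaced by its projection onto $\mathbf k^\perp$. It agrees with the true run on $\mathcal E$. Given $b$ and the restriction of $\mathbf G$ to $\mathbf k^\perp$, it depends on the independent vector $\zeta=\mathbf G\mathbf k$ only through the inner products of $\zeta$ with the queries.

The queries and $E$ span an adaptively chosen space of bounded dimension. The projection of $\zeta$ onto this space has expected squared norm $O(1/d)$. Since $\zeta=u-\sum_i\omega_ig_i$, this proves (3).

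**Step 2: what one state can reveal.** Let $\mathbf p$ be a sequence in $\Omega$ of length less than $2w$. Let $\sigma_{\mathbf p}$ be the state after $\mathbf p$. Let $y_{\mathbf p,i}$ be the response, or pair of responses, that would be received if the next index were $i$. For $R\subseteq\Omega\setminus\{i\}$, define under $\mathbb P(\cdot\mid\mathcal E)$
$$\psi_{\mathbf p}(i,R)=\mathbb E\big[g_i\ \big|\ \sigma_{\mathbf p},\ y_{\mathbf p,i},\ u,\ (b_l,H_l)_{l\in R}\big].$$
Its norm in $\mathbb L$ increases with $R$. We claim the following for large $d$.

(a) Suppose the next step is unpaired. If $O,R\subseteq\Omega$ are disjoint and at least $|O|$ indices of $[n]$ lie outside $O\cup R\cup\mathbf p$, then $\sum_{i\in O}\|\psi_{\mathbf p}(i,R)\|_{\mathbb L}^2\le5\nu^2S'$.

(b) If the next step is paired, then $\|\psi_{\mathbf p}(i,R)\|_{\mathbb L}^2\le5\nu^2$.

Write $\psi_i=\psi_{\mathbf p}(i,R)$. Give the indices $i\in O$ distinct partners $i'$ outside $O\cup R\cup\mathbf p$. For (b), take $O=\{i\}$ and $i'=o$.

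Let $V$ be the closed subspace on which $\mathbf G$ is revealed by the following observations: $u$, the maps $H_l$ for $l\in R$, the values $H_l\phi(\bar x)$ of all queries made so far, and those of the next queries that would be made to each $i\in O$. Choose $h_i$ for the sequence $\mathbf p$ followed by $i$. On $\mathcal E$,
$$P_V\mathbf g_i=P_V\big(0,(e_i-e_{i'})\otimes h_i\big).\tag{4}$$
Indeed, $h_i$ and $h_*$ agree on the queries to $B_i$. The operators $B_o$ and $B_{i'}$ have received only early queries, on which both vanish. All other observed directions are orthogonal to both vectors.

Put $g_i^\parallel=\mathbf GP_V\mathbf g_i$ and
$$\Sigma=\sum_{i\in O}\Big(\langle\psi_i,g_i^\parallel\rangle-\tfrac12\|\psi_i\|^2\Big).$$
Given $b$ and these observations, $\psi_i$ is determined, while $g_i-g_i^\parallel$ is a centered Gaussian with covariance $O(1/d)\,\mathrm{Id}$. Hence $\langle\psi_i,g_i-g_i^\parallel\rangle\to0$ in probability on $\mathcal E$.

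If $g_i^\parallel$ is replaced by $g_i$, the sum $\Sigma$ has conditional mean $\frac12\sum_i\|\psi_i\|_{\mathbb L}^2$ and a bounded second moment. It therefore suffices to show that, with conditional probability tending to one, $\Sigma\le2\nu^2S'$ in case (a) and $\Sigma\le2\nu^2$ in case (b).

In case (b), $g_i^\parallel$ is a combination of boundedly many innovations, which are asymptotically orthonormal. By (4), $\|g_i^\parallel\|^2\le2\nu^2+o(1)$ in probability. Since $\Sigma\le\frac12\|g_i^\parallel\|^2$, the claim follows.

In case (a), fix a possible state $\sigma$. Define the next queries $x_i$, and from them $\psi_i$, $V$ and $\Sigma$, using $\sigma$ in place of $\sigma_{\mathbf p}$. Set
$$b_i^*=b_i+H_i\phi(\bar x_i)\quad(i\in O),\qquad b_o^*=b_o-\sum_{i\in O}H_i\phi(\bar x_i),$$
and $b_l^*=b_l$ otherwise. Let $\mathbb P^*$ be the law under which $b^*$ has the original offset density and is independent of $\mathbf G$. Then
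$$\frac{d\mathbb P}{d\mathbb P^*}\le e^{2W},\qquad W=\sum_{i\in O}\|H_i\phi(\bar x_i)\|.$$

Under $\mathbb P^*$, make the observations in a different order. First reveal $b^*$, $u$ and $(H_l)_{l\in R}$. These determine every $\psi_i$, because the next response of $B_i$ is $b_i^*+f(x_i)u$. Next reveal the vectors $H_i\phi(\bar x_i)$, which determine $b$. Then run the algorithm.

The conditional mean of $\sum_i\langle\psi_i,g_i\rangle$ is now a martingale with conditionally Gaussian increments. It starts at zero and ends at $\sum_i\langle\psi_i,g_i^\parallel\rangle$. Its total conditional variance is $v/d$, where $v=\|\sum_i\psi_i\otimes P_V\mathbf g_i\|^2$. With $\tau=1/(2\nu^2)$, it follows that
$$\mathbb E^*\exp\Big(\tau d\sum_i\langle\psi_i,g_i^\parallel\rangle-\tfrac12\tau^2d\,v\Big)\le1.$$

The vectors $e_i-e_{i'}$ are mutually orthogonal. On $\mathcal E\cap\{\sigma_{\mathbf p}=\sigma\}$, equation (4) thus gives $v\le2\nu^2\sum_i\|\psi_i\|^2$, and the exponent is at least $\tau d\,\Sigma$. Markov's inequality and a union bound over $\sigma$ give
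$$\mathbb P\big(\mathcal E,\ \Sigma>2\nu^2S',\ W\le\sqrt d\big)\le2^{S'd}e^{2\sqrt d}e^{-S'd}\to0.$$
In the true run, each $H_i\phi(\bar x_i)$ is a combination of boundedly many innovations, with bounded coefficients on $\mathcal E$. So $W$ is bounded in probability there. This proves (a).

There are only finitely many choices of $\mathbf p$, $O$ and $R$, so (a) and (b) hold for all of them at once when $d$ is large.

**Step 3: adding decoy indices.** From here on, probabilities refer only to indices and signs. Draw $J_1,\dots,J_{2w}$ independently and uniformly from $\Omega$, together with independent uniform signs $\varepsilon_s$. Call position $s$ *real* if $\varepsilon_s=1$ and a *decoy* otherwise. The algorithm receives only the real indices. Define:

- $\mathbf p_s$, the sequence of real indices before position $s$;
- $R_s=\{J_{s+1},\dots,J_{2w}\}$ and $\mathbb I_s=\mathbb I(J_s\notin R_s)$;
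- $D_s$, the number of decoys among positions $s,\dots,2w$.

Let $\theta=n'/(n'-2)$, so that $\theta^{2w}\le e^2$. Consider
$$Z=\sum_{s:\ \mathbb I_s=1}\varepsilon_s\,\theta^{D_s-D_1}\,\psi_{\mathbf p_s}(J_s,R_s)\in\mathbb L.$$
Given $J$, this is a martingale in the signs, because $\mathbf p_s$ and $D_1-D_s$ depend only on earlier signs.

Fix the signs, with at least $w$ real positions, and fix the real indices. When $\mathbb I_s=1$, the variables defining $\psi_{\mathbf p_s}(J_s,R_s)$ determine the rest of the run, and hence $\hat u$. Therefore
$$\theta^{D_1}\langle\hat u,Z\rangle_{\mathbb L}=\sum_s\mathbb I_s\,\varepsilon_s\,\theta^{D_s}\langle\hat u,g_{J_s}\rangle_{\mathbb L}.$$

Average this identity over the decoy indices. Suppose $i$ has a real occurrence, and that $D$ decoys follow the last one. With $\varrho=1-1/n'$, the average coefficient of $\langle\hat u,g_i\rangle_{\mathbb L}$ is
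$$(\theta\varrho)^D-\frac\theta{n'}\sum_{a=0}^{D-1}(\theta\varrho)^a=1,$$
since $\theta\varrho-1=\theta/n'$. Thus (3) applies and gives
$$\mathbb E\big[\|P_Eu\|\mid\mathcal E\big]\le e^2\,\mathbb E_{\rm decoys}\|Z\|_{\mathbb L}+o(1).\tag{5}$$

**Step 4: the quadratic variation.** Put $\Gamma=\Lambda^3$. Let $\lambda_{\mathbf p}(i,R)=\|\psi_{\mathbf p}(i,R)\|_{\mathbb L}^2/(5\nu^2S')$ if the next step is unpaired, and $\lambda_{\mathbf p}=0$ otherwise. By (a), $\lambda_{\mathbf p}\le1$. Complements below are taken in $\Omega$.

Fix $\mathbf p$. Call $Y\subseteq\Omega$ *light* if
$$\sum_{i\notin Y}\lambda_{\mathbf p}\big(i,(Y\cup\{i\})^c\big)\le36\Gamma.$$
We show that a uniform set $Y$ of size $a=\lfloor n'/(2\Gamma)\rfloor$ is light with probability at least $1/2$. The argument is the double counting used in sampling lemmas (Gärtner and Welzl, 2001). If $Y^+$ is a uniform set of size $a+1$, the mean of the sum above is
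$$\frac{n'-a}{a+1}\ \mathbb E\sum_{i\in Y^+}\lambda_{\mathbf p}\big(i,(Y^+)^c\big).$$

Let $v$ be the number of elements of $Y^+$ that do not occur in $\mathbf p$. Split $Y^+$ into parts of size at most $\max\{1,\lfloor v/2\rfloor\}$. At most $1+4(a+1)/(v+1)$ parts are needed, and (a) applies to each part.

Let $n_0\ge n'/2$ be the number of indices of $\Omega$ absent from $\mathbf p$. Vandermonde's identity gives
$$\mathbb E\frac1{v+1}\le\frac{n'+1}{(a+2)(n_0+1)}\le\frac2{a+1}.$$
The mean is therefore at most $2\Gamma\cdot9$, and Markov's inequality proves the assertion.

The set $R_{s-1}^c$ is independent of $\mathbf p_s$. Given its size, it is uniform, and this size is at least $n'/2\ge\Gamma a$. It can thus be coupled to contain $\Gamma$ independent copies of $Y$. Except with probability $2^{-\Gamma}$, one of them is light. Monotonicity in $R$ then gives
$$\sum_{i\in R_{s-1}}\lambda_{\mathbf p_s}(i,R_{s-1}\setminus\{i\})\le36\Gamma.\tag{6}$$

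Let $X_s=\mathbb I_s\lambda_{\mathbf p_s}(J_s,R_{s-1}\setminus\{J_s\})\in[0,1]$. Let $\mathcal F_{s-1}$ be generated by all the signs, $J_1,\dots,J_{s-1}$, $R_{s-1}$ and $\mathbb I_s$. This is a filtration, and $J_s$ is uniform on $R_{s-1}$ given $\mathcal F_{s-1}$. If (6) holds for all $s$, then
$$\sum_s\mathbb E[X_s\mid\mathcal F_{s-1}]\le36\Gamma\sum_s\frac{\mathbb I_s}{|R_{s-1}|}\le36\Gamma\Lambda,$$
because the last sum is harmonic.

The process $\exp\big(\sum X_s-(e-1)\sum\mathbb E[X_s\mid\mathcal F_{s-1}]\big)$ is a supermartingale. Hence $\sum_sX_s\le64\Gamma\Lambda$, except with probability $2w2^{-\Gamma}+e^{-\Gamma}$.

Except with probability $2w2^{-\Gamma}$, there are no $\Gamma$ consecutive decoys. In that case at most $\Gamma Q$ positions have a paired next step. Using (b) for these positions, the quadratic variation of $Z$ is at most
$$V_0=320\,\Gamma\Lambda\,\nu^2(S'+Q).$$

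**Step 5: conclusion.** In a Hilbert space,
$$\tfrac12\big(\cosh\|x+y\|+\cosh\|x-y\|\big)\le\cosh\|x\|\ e^{\|y\|^2/2}.$$
As in Pinelis (1994), this makes $\cosh(t\|Z_s\|)e^{-t^2[Z]_s/2}$ a supermartingale, where $Z_s$ is the partial sum and $[Z]_s$ its quadratic variation. So the probability that $[Z]\le V_0$ and $\|Z\|_{\mathbb L}>\sqrt{2\Gamma V_0}$ is at most $2e^{-\Gamma}$. Together with Step 4, this shows that
$$\|Z\|_{\mathbb L}\le\Lambda^4\nu\sqrt{S'+Q}$$
except with probability $2n2^{-\Gamma}$. We always have $\|Z\|_{\mathbb L}\le3n\nu\sqrt{S'}$.

By Markov's inequality, the exceptional event has conditional probability at most $1/n$ given the signs and real indices, except with probability $2n^22^{-\Gamma}$. Whenever it does, and at least $w$ positions are real, (5) yields the bound of the lemma.

At least $w$ positions are real with probability at least $1/2$, and the first $w$ real indices are then uniform on $\Omega^w$. The bound therefore fails for at most a fraction $4n^22^{-\Gamma}$ of $\Omega^w$. A union bound over $o$ gives the fraction $4n^32^{-\Gamma}\le e^{-\Lambda^2}$. ∎

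### B.5 Proof of Lemma 7 (decay of correlation)

There are at most $(2n\kappa+1)^\Lambda$ ways to select the positions of at most $\Lambda$ queries. Fix one selection, and let $E$ be the span of those queries. Call a run *bad* if the event of the lemma holds with $\|P_Eu_{j+1}\|>\rho/2$ as its last condition. It suffices to show that a run is bad with probability at most $2e^{-\Lambda^2}$ for large $d$.

Suppose this fails for infinitely many $d$. For each such $d$, fix the seed, the indices up to $t_0$, and the vectors $u_l$ with $l\ne j+1$, so that the conditional probability still exceeds $2e^{-\Lambda^2}$.

Call a prefix of the window *admissible* if the following hold:

- $\|U\|\le2$ and $c_j(t_0)\le\rho_*$;
- no index occurs in the prefix more than $\Lambda/2$ times;
- $c_j\le\rho$ at the end of the prefix.

Each value of $(u_{j+1},G,b)$ determines a table listing the admissible prefixes and the bad sequences. With probability at least $e^{-\Lambda^2}$, more than a fraction $e^{-\Lambda^2}$ of the sequences are bad. The number of possible tables does not depend on $d$. Hence one such table occurs on an event $\mathcal E$ whose probability is bounded away from zero.

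Build this fixed table into a modified algorithm. It follows the original algorithm while the prefix is listed as admissible, and afterwards queries only the origin. It also retains the states from which the selected queries were made, and outputs their span. It needs at most $S'd$ bits, with $S'=(\Lambda+1)S$.

On $\mathcal E$, apply Lemma 5 after projecting the queries onto the ball. Let $X_0$ consist of the origin and the queries up to $t_0$, and let $X_1$ consist of the admissible queries to $B_i$ in the window. The hypothesis on $X_0$ holds because $\rho_*r_0=\delta/2$. The assumptions of Lemma 6 are thus satisfied with $\nu=\Lambda^3\rho/\beta$.

For all but a fraction $e^{-\Lambda^2}$ of the sequences, Lemma 6 gives
$$\mathbb E\big[\|P_Eu_{j+1}\|\mid\mathcal E\big]\le\frac{\Lambda^8\rho}{\beta}\sqrt{(\Lambda+1)(S+Q)}\le\frac\rho2.$$
For every sequence listed as bad, however, $\|P_Eu_{j+1}\|>\rho/2$ throughout $\mathcal E$. This is a contradiction. ∎

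### B.6 Proof of Theorem 8 (lower bound)

First take $B_1(x)=\mu x\pm n\mu e_1$ with a random sign, and $B_i(x)=\mu x$ for $i>1$. In at most $n/4$ steps, index $1$ is drawn with probability at most $1/4$. The average success probability is then at most $5/8<2/3$. This proves the term $cn$, and the whole theorem when $N<2\Lambda$.

Now let $N\ge2\Lambda$, and put $T=w\lfloor N/(2\Lambda)\rfloor\le n\kappa$. Suppose that, for infinitely many $d$, some algorithm solves (1) to accuracy $10^{-4}$ in fewer than $T$ steps. Append steps so that it has exactly $T$, with its output $\hat x$ as the last query.

On the event of Lemma 4, the rescaled operators $B_i(r_0x)/r_0$ satisfy Assumption 1. After undoing the scaling, the algorithm must therefore achieve
$$\|\hat x-x^*\|^2\le4\cdot10^{-4}N\tag{7}$$
on instance (2), with probability at least $2/3-o(1)$.

Divide the run into windows of length $w$. Some window is irregular with probability at most $nT2^{-\Lambda}\le1/100$. Apply Lemma 7 to every window, every $j<N$, and every $\rho_l=\max\{2^{1-l},\rho_*\}$ with $0\le l<\Lambda$. With probability at least $0.9$ for large $d$, Lemma 4 holds, all windows are regular, and none of the events in Lemma 7 occurs. We work on this event.

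Suppose $c_j\le\rho_*$ for all $j\ge j_0$ at the start of a window. At its end, $c_{j_0}\le2$. Induction on $l$ then gives $c_{j_0+l}\le\max\{2^{1-l},\rho_*\}$. Since $2^{2-\Lambda}\le\rho_*$, we obtain $c_j\le\rho_*$ for all $j\ge j_0+\Lambda$.

Initially all $c_j$ vanish. Hence $c_j(T)\le\rho_*$ for every $j>N/2$.

If (7) held, we would have $\|\hat x\|\le r_0$, and so $|\langle u_j,\hat x\rangle|\le\delta/2$ for these $j$. But then
$$2\|\hat x-x^*\|^2\ge\sum_{j>N/2}\langle u_j,x^*-\hat x\rangle^2\ge\frac N2\Big(\frac18-\frac\delta2\Big)^2\ge\frac N{162},$$
which contradicts (7). The success probability is thus at most $0.1$, a contradiction.

For all large $d$, every algorithm that solves (1) therefore needs at least
$$T=\Omega\Big(\frac{nN}\Lambda\Big)=\Omega\Big(\frac{n\kappa}{\sqrt{S+Q}\ \Lambda^{19}}\Big)$$
steps. ∎
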